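\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\n}{{\bf n}}
\newcommand{\B}{{\bf B}}
\newcommand{\id}{{\rm id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Exact Lagrangian controllability]{Exact Lagrangian controllability of
analytic hypersurfaces by potential flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perfect incompressible fluid, initially at rest, fills a smooth bounded domain
of $\R^N$, $N\ge2$, and is controlled through an arbitrarily small open part of the
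boundary. Horsin and Kavian proved that the normal velocities induced on a closed
interior surface form a dense set. For a connected real-analytic hypersurface
bounding a region compactly contained in the fluid, we replace density by exact
solvability: every analytic velocity field with zero flux is a sum of velocities
induced at finitely many positions of the hypersurface. We deduce that all its
particles can be sent exactly to prescribed points if and only if the prescribed
map is an analytic embedding, isotopic to the inclusion, which preserves the
enclosed volume.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and main results}

Throughout, $\Omega$ is a smooth bounded domain of $\R^N$, $N\ge2$, and
$\Gamma\subset\partial\Omega$ has nonempty relative interior. We write
$C^\infty_m(\Gamma)$ for the smooth functions on $\partial\Omega$ with mean zero
and support in $\Gamma$. To such a function $v$ we associate the solution
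$\Psi_v$ of
\begin{equation}
\Delta\Psi_v=0\ \text{ in }\Omega,\qquad
\frac{\partial\Psi_v}{\partial\n}=v\ \text{ on }\partial\Omega,\qquad
\int_\Omega\Psi_v\,dx=0 .
\end{equation}
When $v$ also depends smoothly on time, the velocity $\nabla\Psi_v$ and the
pressure $-\partial_t\Psi_v-\frac12|\nabla\Psi_v|^2$ solve the incompressible
Euler equation, and the wall $\partial\Omega\setminus\Gamma$ is impermeable. We
ask what these flows can do \emph{exactly} to a closed hypersurface $\gamma$ of
fluid particles. Our starting point is the main theorem of T.~Horsin and
O.~Kavian \cite{HK}.

\begin{theorem}[\cite{HK}]\label{th:HK}
Let $\gamma$ be a smooth Jordan curve or surface bounding a domain
$\omega\subset\subset\Omega$. The operator
$\Lambda_\gamma v:=\nabla\Psi_v\cdot\n|_\gamma$, acting on the elements of
$H^{-1/2}(\partial\Omega)$ with mean zero and support in $\Gamma$, has a range
which is dense in the elements of $H^{-1/2}(\gamma)$ with mean zero.
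\end{theorem}

The operator $\Lambda_\gamma$ is not onto, and \cite[Section 4]{HK} shows on a
model that its approximate inversion is exponentially unstable. Quantitative
density theorems, for Dirichlet controls, are due to A.~R\"uland and M.~Salo
\cite{RS}. They reach the accuracy $\eps$ at the cost $\exp(C\eps^{-\mu})$, and at
the cost $C\eps^{-\mu}$ if the target is a solution in a larger domain.

Density leads to \emph{approximate} Lagrangian controllability. O.~Glass and
T.~Horsin proved, for $N=2$ in \cite{GH1} and $N=3$ in \cite{GH2}, that $\gamma$
can be brought arbitrarily close to a target satisfying natural conditions of
volume and topology. Approximate results for viscous fluids are given in
\cite{GH3,LSZ,HLS}. Glass and Horsin also observed that exact controllability
fails in general, because a potential flow keeps an analytic surface analytic. We
show that, for an analytic surface in a fluid at rest, there is no other
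obstruction, even if the destination of each particle is prescribed.

We first fix some definitions. Our standing assumption is
\begin{equation}\tag{A}\label{A}
\begin{gathered}
\omega\text{ is a domain with }\overline\omega\subset\Omega,\text{ and}\\
\gamma:=\partial\omega\text{ is a connected real-analytic hypersurface.}
\end{gathered}
\end{equation}
A \emph{control} is a function $v\in C^\infty([0,T]\times\partial\Omega)$ with
$v(t,\cdot)\in C^\infty_m(\Gamma)$, vanishing near $t=0$ and $t=T$. If the flow of
$\nabla\Psi_{v(t)}$ keeps $\overline\omega$ in $\Omega$ during $[0,T]$, its value
$G$ at time $T$ is called \emph{reachable}. Such a map is analytic and volume
preserving near $\overline\omega$. Controls can be concatenated, reversed and
rescaled in time; in particular $T$ plays no role. We put
$G^*V:=(dG)^{-1}\,V\circ G$.

Let $Y_r$ be the part of the complexification of $\gamma$ in $\C^N$ where
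$|\im z|<r$. Here $0<r\le r_0$, with $r_0$ small and fixed. Let $\mathcal A_r$ be
the space of maps $\gamma\to\R^N$ with a bounded holomorphic extension to $Y_r$,
and $\|\cdot\|_r$ the supremum norm on $Y_r$. Every analytic map belongs to some
$\mathcal A_r$. Our first result is an exact form of Theorem~\ref{th:HK}.

\begin{theorem}\label{th:lin}
Assume \eqref{A} and let $0<r\le r_0$. There are reachable maps $G_1,\dots,G_M$
and constants $C_l$ such that, for every $h\in\mathcal A_r$ with
$\int_\gamma h\cdot\n\,d\sigma=0$, one can find
$v_1,\dots,v_M\in C^\infty_m(\Gamma)$ with
\begin{equation}\label{eq:lin}
\sum_{j=1}^M G_j^*\nabla\Psi_{v_j}=h\ \text{ on }\gamma,\qquad
\|v_j\|_{C^l}\le C_l\|h\|_r\quad(l\ge0).
\end{equation}
In particular, if $\gamma_j:=G_j(\gamma)$ and $J_j$ is the Jacobian of
$G_j:\gamma\to\gamma_j$, then
\begin{equation}\label{eq:normal}
\sum_{j=1}^M J_j\,(\Lambda_{\gamma_j}v_j)\circ G_j=h\cdot\n .
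\end{equation}
\end{theorem}

The left-hand side of \eqref{eq:lin} is the first-order displacement of the
particles of $\gamma$ when they visit the positions $\gamma_j$, receive there the
impulses $v_j$, and come back. Thus every analytic normal velocity of mean zero is
obtained with no error and with a linear bound, and the tangential velocity can be
prescribed as well. The nonlinear counterpart is the following.

\begin{theorem}\label{th:main}
Assume \eqref{A}, and let $T>0$ and $g:\gamma\to\Omega$. There is a control whose
flow keeps $\overline\omega$ in $\Omega$ and sends each $x\in\gamma$ to $g(x)$ at
time $T$ if and only if
\begin{enumerate}
\item[(i)] $g$ is a real-analytic embedding;
\item[(ii)] $g$ is smoothly isotopic in $\Omega$ to the inclusion of $\gamma$;
\item[(iii)] $g(\gamma)$ and $\gamma$ enclose the same volume.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
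Let $N=2$ or $N=3$. Let $\gamma$ and $\gamma'$ be analytically embedded copies of
$S^{N-1}$ whose insides are relatively compact in $\Omega$ and have the same
volume. In any time $T>0$, some control carries $\gamma$ exactly onto $\gamma'$
within $\Omega$.
\end{corollary}

Working near a nontrivial closed trajectory is the idea of J.-M.~Coron's return
method \cite{Cor}. Our trajectory brings each point of $\gamma$ very close to
$\Gamma$. A multipole centred at a complex point can then be harmonic in $\Omega$
and singular at exactly one given point of the boundary of a tube $Y_s$. We use
these multipoles as reproducing kernels.

Section~\ref{sec:approx} constructs the required motions.
Theorem~\ref{th:lin} is proved in Section~\ref{sec:lin}, in a form which is stable
under perturbation of the $G_j$. Section~\ref{sec:exact} derives
Theorem~\ref{th:main} by a Newton iteration of Kolmogorov's type, and
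Section~\ref{sec:rem} discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate controllability in the complex domain}\label{sec:approx}

For $E\subset\C^N$, let $E^\eps$ be its open $\eps$-neighbourhood in $\C^N$. The
product $z\cdot w$ is bilinear, $e^V$ is the time-one map of a field $V$, and a
holomorphic map is \emph{real} if it commutes with conjugation. We set $n:=N-1$
and $Y:=Y_{r_0}$. Recall that a function which is harmonic and bounded by $1$ in
the real $R$-neighbourhood of a compact set $K$ extends holomorphically to
$K^{c_NR}$, with a bound depending only on $N$.

As in \cite{HK}, we push a small piece of $\Gamma$ outwards. This gives a smooth
bounded domain $\widetilde\Omega\supset\Omega$ such that
$\Gamma_0:=\partial\Omega\cap\widetilde\Omega$ is nonempty and relatively compact
in the interior of $\Gamma$. Put $U:=\widetilde\Omega\setminus\overline\Omega$. A
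\emph{potential with sources in} a compact set $S\subset U$ is a function harmonic
in $\widetilde\Omega\setminus S$ whose normal derivative vanishes on
$\partial\widetilde\Omega$. In $\Omega$ it equals, up to a constant, $\Psi_v$ for
some $v\in C^\infty_m(\Gamma)$ supported in $\overline{\Gamma_0}$. We fix a closed
ball $B_*\subset U$ and put $\Omega_*:=\widetilde\Omega\setminus B_*$.

\begin{lemma}\label{lem:three}
{\rm(a)} If $K\subset\Omega_*$ is compact and $\widetilde\Omega\setminus K$ is
connected, every harmonic polynomial is a uniform limit on $K$ of potentials with
sources in $B_*$.

{\rm(b)} Let $\mathcal U$ be a neighbourhood of $I$ in $SL_N(\R)$. Every
divergence-free polynomial field is a finite sum of fields $A^*\nabla P$, with
$A\in\mathcal U$ and $P$ a harmonic polynomial.

{\rm(c)} Let $V\in C_c^\infty(\R^N;\R^N)$ be divergence free and extend
holomorphically to $K^R$, where $K\subset\R^N$ is compact. Then $V$ is a limit of
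divergence-free polynomial fields, locally uniformly on $\R^N$ and uniformly on
$K^{R/8}$.
\end{lemma}

\begin{proof}
(a) This is the duality argument of Lax and Malgrange. Let a measure $\mu$ on $K$
annihilate these potentials, and in particular the constants. Solve
$-\Delta\zeta=\mu$ in $\widetilde\Omega$ with zero Neumann data. By Green's
formula $\zeta$ is orthogonal to all test functions of mean zero supported in
$B_*$. Hence it is constant in $B_*$, and so in $\widetilde\Omega\setminus K$. We
may take this constant to be $0$, and then
$\int P\,d\mu=-\langle\zeta,\Delta P\rangle=0$.

(b) Fix $k\ge0$ and consider the complex span of the fields in question which are
homogeneous of degree $k$. It contains the fields $A^*\nabla P$ of that degree for
all $A\in SL_N(\C)$, since a holomorphic function on $SL_N(\C)$ vanishing on
$\mathcal U$ is zero. Taking $P=(x_1+ix_2)^{k+1}$, we get up to a factor all the
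shears $(\xi\cdot x)^kw$ with $\xi\cdot w=0$. By a theorem of E.~Anders\'en
\cite{An}, these span the divergence-free fields homogeneous of degree $k$. It
remains to take real parts.

(c) Following H.~Whitney \cite{Wh}, consider the entire divergence-free fields
\[
V_\lambda(z):=(\lambda/\pi)^{N/2}\int_{\R^N}e^{-\lambda(z-t)\cdot(z-t)}V(t)\,dt .
\]
They tend to $V$ on $\R^N$. If $|z-x_0|<R/8$ with $x_0\in K$, move the contour to
$t+i\vartheta(t)\im z$, where $0\le\vartheta\le1$, $\vartheta=1$ for
$|t-x_0|\le R/2$ and $\vartheta=0$ for $|t-x_0|\ge3R/4$. The part
$|t-x_0|\ge R/2$ is exponentially small, and the rest tends to $V(z)$ uniformly.
Finally replace $V_\lambda$ by its Taylor polynomials.
\end{proof}

An \emph{analytic motion} with constants $(R,L)$ is the flow
$(\phi_t)_{0\le t\le1}$ of a divergence-free field
$V_t\in C_c^\infty(\R^N;\R^N)$, piecewise smooth in $t$, such that for each $t$:
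\begin{itemize}
\item $V_t$ extends holomorphically to $\phi_t(\gamma)^R$, and $|dV_t|\le L$ there;
\item the closed real $R$-neighbourhood $K_t$ of $\phi_t(\overline\omega)$ lies in
$\Omega_*$, and $\widetilde\Omega\setminus K_t$ is connected.
\end{itemize}
As $\gamma$ is connected, the second condition holds for small $R$ whenever all
the sets $\phi_t(\overline\omega)$ lie in $\Omega_*$. The next proof follows the
scheme of Anders\'en--Lempert theory \cite{An,FR}; see \cite{AK} for related
arguments in geometric control.

\begin{proposition}\label{prop:approx}
There is $r=r(N,R,L)>0$ with the following property. If an analytic motion with
constants $(R,L)$ satisfies $\phi_t(\overline\omega)\subset\Omega$ for $t<1$, then
$\phi_1$ is holomorphic on $\gamma^r$, with $|d\phi_1|\le e^L$, and is a uniform
limit there of reachable maps which are holomorphic on $\gamma^r$.
\end{proposition}

\begin{proof}
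Let $c:=\frac18\min(c_N,\frac18)$ and $r:=cRe^{-L}$. By Gronwall's lemma,
$\phi_t$ maps $\gamma^r$ holomorphically into $\phi_t(\gamma)^{cR}$, with the
stated bound. Stopping just before $t=1$, we may assume that the motion of
$\overline\omega$ stays in a compact subset of $\Omega$. We make three
replacements. Up to a reparametrization of time, each changes the trajectories
issued from $\overline\omega\cup\gamma^r$ by as little as we wish.

First, freeze $V_t$ on short intervals and replace it by a polynomial field, using
Lemma~\ref{lem:three}(c). (By Vitali's theorem, the extension of $V_t$ is
piecewise continuous in $t$.)

Secondly, decompose each polynomial field by Lemma~\ref{lem:three}(b) and apply
the Lie--Trotter formula. The factors have the form
$A^{-1}\circ e^{\eps\nabla P}\circ A$, with $A$ as close to $I$ as we wish.
Symmetric traceless matrices $S$ generate the Lie algebra $\mathfrak{sl}_N(\R)$.
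By Chow's theorem, $A^{\pm1}$ is therefore a product of matrices $e^S$ along a
path which stays close to $I$. Since $Sx=\nabla(x\cdot Sx/2)$, the motion is now a
finite succession of short flows of gradients of harmonic polynomials.

Thirdly, each of these short flows takes place in
$\phi_t(\overline\omega)^{2cR}$ for some $t$. Approximate its polynomial on $K_t$
by Lemma~\ref{lem:three}(a). The gradients then converge on
$\phi_t(\overline\omega)^{4cR}$. Multiplying each of the resulting stationary
fields by a bump function of time, we obtain a control.
\end{proof}

To construct analytic motions we need to extend fields given on $\gamma$. Near
$\gamma$, write $x=y+t\n(y)$ and $dx=J(y,t)\,d\sigma(y)\,dt$, and put
$\tau:=\int_0^tJ(y,t')\,dt'$. Then $(y,\tau)$ are analytic coordinates in which
$dx=d\sigma\,d\tau$. Let $\chi(\tau)$ have small support and equal $1$ near $0$.
If $h=h_0\n+h_T$ is smooth on $\gamma$, with $h_T$ tangent and
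$\int_\gamma h_0\,d\sigma=0$, then
\begin{equation}\label{eq:ext}
\mathcal Eh:=\chi\,(h_0-\tau\dv_\gamma h_T)\,\partial_\tau+(\tau\chi)'h_T
-\chi'\,\nabla_\gamma\Delta_\gamma^{-1}h_0
\end{equation}
is a divergence-free extension of $h$ supported near $\gamma$. The nonlocal term
vanishes near $\gamma$. Hence, if $h$ is holomorphic on $Y$, then $\mathcal Eh$ is
holomorphic on $\gamma^{R_0}$, with $R_0>0$ independent of $h$.

\begin{lemma}\label{lem:iso}
If $g$ satisfies {\rm(i)--(iii)} of Theorem~\ref{th:main}, then
$g=\phi_1|_\gamma$ for an analytic motion with
$\phi_t(\overline\omega)\subset\Omega$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
We first make the volume constant by Moser's method \cite{Mo}, in the spirit of
\cite{Kr}. Extend the isotopy to a compactly supported diffeotopy $f_t$ of
$\Omega$. Choose $Z_t\in C_c^\infty(\Omega;\R^N)$, smooth in $t$, with $Z_0=0$ and
$\dv Z_t=1-\det df_t$. By (iii), $Z_1$ has zero flux through $\gamma$. Subtracting
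$t\,\mathcal E(Z_1|_\gamma)$, we may assume that $Z_1=0$ on $\gamma$. Let $k_t$ be
the flow, from $\theta=0$ to $\theta=1$, of $Z_t/(1-\theta+\theta\det df_t)$. Then
$f_t\circ k_t$ preserves volume, and its restriction $g_t$ to $\gamma$ joins the
inclusion to $g$.

Approximate $g_t$ in $C^1$ by a map $p_t$ polynomial in $(t,x)$, and put
\[
\widetilde g_t:=\lambda(t)\bigl[p_t+(1-t)(\id-p_0)+t(g-p_1)\bigr],
\]
where $\lambda(t)$ is chosen so that the enclosed volume is $|\omega|$. This
factor is analytic, close to $1$, and equal to $1$ at $t=0,1$. So
$\widetilde g_t$ is an isotopy in $\Omega$ with the same end points, jointly
analytic in $(t,x)$. Its velocity has zero flux through $\widetilde g_t(\gamma)$.
Formula \eqref{eq:ext}, written for $\widetilde g_t(\gamma)$, extends it to a
field $V_t$ which is jointly analytic near the moving hypersurface.
\end{proof}

Let $\mathcal S$ consist of $0$ and a basis of the real skew-symmetric matrices.
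For $B\in\mathcal S$, let $S_B$ be the time-one map of the divergence-free field
$B\nabla(\chi\tau^2/2)$. It fixes the points $p\in Y$ close to $\gamma$, and
\begin{equation}\label{eq:shear}
dS_B(p)^{-1}\xi=\xi-(\nabla\tau(p)\cdot\xi)\,B\nabla\tau(p).
\end{equation}
Note that the vectors $B\nabla\tau(p)$ span $T_pY$ over $\C$.

\begin{lemma}\label{lem:touch}
There are a point $a\in\Gamma_0$, constants $(R,L)$ and uniformly bi-Lipschitz
maps $H_{x_0}$ of $\R^N$, indexed by $x_0\in\gamma$, with the following
properties. One has $H_{x_0}(x_0)=a$. The hypersurface $H_{x_0}(\gamma)$ does not
depend on $x_0$ and is tangent to $\partial\Omega$ at $a$. Each
$H_{x_0}\circ S_B$, $B\in\mathcal S$, is the end point of an analytic motion with
constants $(R,L)$ which keeps $\overline\omega$ in $\Omega$ for $t<1$.
\end{lemma}

\begin{proof}
Since $\Omega_*$ is connected, some volume-preserving isotopy with compact support
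in $\Omega_*$ takes a point of $\gamma$ into $U$. Approximate it on $\gamma$ by an
analytic motion as in the previous proof, omitting the term $t(g-p_1)$. Stop at
the first time when the image of $\overline\omega$ meets $\partial\Omega$, and
call the resulting map $H$. A contact point has the form $a=H(x_*)$ with
$x_*\in\gamma$. It lies in $\partial\Omega\cap\widetilde\Omega=\Gamma_0$, and the
contact is tangential.

The divergence-free fields $B\nabla(\chi\tau)$, $B\in\mathcal S$, are analytic
near $\gamma$, tangent to $\gamma$, and span its tangent spaces. As $\gamma$ is
compact and connected, any $x_0$ is sent to $x_*$ by a composition $T_{x_0}$ of
their flows whose total duration is bounded independently of $x_0$. These flows,
and those defining the $S_B$, preserve $\overline\omega$. Take
$H_{x_0}:=H\circ T_{x_0}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact solvability of the linear problem}\label{sec:lin}

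Put $\rho(z):=|\im z|^2$ on $Y$. Near $x_0\in\gamma$, the manifold $Y$ is a graph
$x_0+\zeta+O(|\zeta|^2)$ over $T_{x_0}\gamma\otimes\C$. The function $\rho$ is
strictly plurisubharmonic and, $r_0$ being small, has no critical point outside
$\gamma$. Thus $Y$ is a Stein manifold, and the $Y_s$, $0<s<r_0$, are smooth,
relatively compact, strictly pseudoconvex domains. We use two classical facts from
complex analysis.

\smallskip
\noindent{\bf Approximation.} Every function continuous on $\overline{Y_s}$ and
holomorphic in $Y_s$ is a uniform limit of functions holomorphic on $Y$. This is
the Henkin--Kerzman--Lieb theorem followed by the Oka--Weil theorem; see
\cite{FFW}.

\smallskip
\noindent{\bf The Berndtsson--Andersson formula} \cite{BA,And}. Let
$O\subset\C^n$ be open, $x\in O$ and $\beta>0$. Let
$\alpha=\sum\alpha_k\,dp_k$ be a smooth form on $O$ such that
$\Theta:=1+\sum\alpha_k(p)(p_k-x_k)$ has positive real part. Then, for
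$u\in C^1_c(O)$,
\begin{equation}\label{eq:BA}
u(x)=c_n\int_O u\,\frac{(\bar\partial\alpha)^n}{\Theta^{\beta+n}}
+\int_O\bar\partial u\wedge\mathcal K,
\end{equation}
where, with constants $c_k$ depending only on $k$, $n$ and $\beta$,
\[
\mathcal K:=\sum_{k=0}^{n-1}c_k\,
\frac{\partial|p-x|^2\wedge(\bar\partial\partial|p-x|^2)^{n-1-k}
\wedge(\bar\partial\alpha)^k}{\Theta^{\beta+k}\,|p-x|^{2n-2k}} .
\]

\subsection{Multipoles with a complex centre}

Let $e$ be the outer normal to $\Omega$ at $a$. For $b\in\C^N$ put
\[
Q_b(z):=(z-b)\cdot(z-b),\qquad
\Sigma_b:=\{x\in\R^N:\ |x-\re b|\le|\im b|\},
\]
so that $\re Q_b>0$ on $\R^N\setminus\Sigma_b$. On the set $\{\re Q_b>0\}$ define,
with principal branches, $P^b:=\partial_e^{N+1}Q_b^{1-N/2}$ if $N\ge3$, and
$P^b:=\partial_e^{3}\log Q_b$ if $N=2$. This function is harmonic. With
\[
m:=\tfrac32N+1,\qquad \beta:=m-n\ge3,
\]
differentiation gives a polynomial field $\Pi$ and a constant $c_*\ne0$ such that
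\begin{equation}\label{eq:Pi}
\nabla P^b(z)=\frac{\Pi(z-b)}{Q_b(z)^m},\qquad
\Pi(w)=c_*(e\cdot w)^{N+1}w\ \text{ if }w\cdot w=0 .
\end{equation}
Suppose that $\Sigma_b\subset U$. By its decay at infinity, $\nabla P^b$ has zero
total flux through $\partial\widetilde\Omega$. We can therefore add to $P^b$ a
function $C^b$, harmonic in $\widetilde\Omega$ and of mean zero, such that
$\Psi^b:=P^b+C^b$ is a complex-valued potential with sources in $\Sigma_b$. The
function $C^b$ is holomorphic in a fixed complex neighbourhood of
$H_{x_0}(\gamma)$. While $\Sigma_b$ stays in a compact subset of $U$, the $C^b$
are uniformly bounded in that neighbourhood, and the $\Psi^b$ are uniformly
bounded in each $C^l(\overline\Omega)$.

\begin{lemma}\label{lem:vertex}
Let $\mu:=8e^{2L}$. If $s_0>0$ is small enough, then for each
$p_0\in\partial Y_{s_0}$ there are a map $H=H_{x_0}$ and a point $b\in\C^N$ such
that, with $w:=H(p_0)-b$:
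\begin{enumerate}
\item[(a)] $w\cdot w=0$, and $2w\cdot dH(p_0)=-\mu\,\partial\rho(p_0)$ on
$T_{p_0}Y$;
\item[(b)] $e\cdot w\neq0$ and $w\notin dH(p_0)T_{p_0}Y$;
\item[(c)] $\Sigma_b\subset U$;
\item[(d)] $p_0$ is the only minimum point on $\overline{Y_{2s_0}}$ of
$\Xi:=\frac2\mu\re Q_b\circ H+\rho$, and it is nondegenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=s_0$, and choose Euclidean coordinates with $a=0$ and $e=e_N$. Let $x_0$
be the point of $\gamma$ nearest to $\re p_0$. Parametrize $Y$ near $x_0$ as the
graph $x_0+s\zeta+O(s^2|\zeta|^2)$, where
$\zeta\in T_{x_0}\gamma\otimes\C\simeq\C^n$. Then $p_0$ corresponds to $\zeta=iy$
with $y$ real and $|y|=1+O(s)$. In $C^2$ on bounded sets of $\zeta$, uniformly in
$x_0$,
\[
s^{-2}\rho=|\im\zeta|^2+O(s),\qquad s^{-1}H=(A\zeta,0)+O(s),
\]
where $A$ is a real matrix, $\|A\|\le e^L$, and $A^{-1}$ is uniformly bounded.

Neglect the terms $O(s)$ for a moment. For $\hat w=w/s=(\hat w',\hat w_N)$, the
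equations (a) read $\hat w\cdot\hat w=0$ and $2A^T\hat w'=i\mu y$. A solution,
with the corresponding $\hat b=b/s$, is
\[
\hat w=\tfrac\mu2\bigl(iA^{-T}y,\,-|A^{-T}y|\bigr),\qquad
\hat b=\bigl(iAy-\tfrac{i\mu}2A^{-T}y,\ \tfrac\mu2|A^{-T}y|\bigr).
\]
Since $\hat w_N$ is bounded away from $0$, this solution is uniformly
nondegenerate. So (a) has an exact solution within $O(s)$ of it, and (b) holds.
In the formula above $\re\hat b$ is a positive multiple of $e$, and
\[
|\re\hat b|^2-|\im\hat b|^2=\mu|y|^2-|Ay|^2\ge\mu/2 .
\]
Hence $\Sigma_b\subset\{|x|\le Cs,\ x_N\ge cs\}$, which gives (c).

By (a), $p_0$ is a critical point of $\Xi$, and $\Xi(p_0)=s^2$. Up to $O(s)$, the
function $s^{-2}\Xi$ is a quadratic polynomial with positive definite principal
part
\[
\tfrac2\mu|A\re\zeta|^2+|\im\zeta|^2-\tfrac2\mu|A\im\zeta|^2 .
\]
It is therefore strictly convex on any fixed ball $|\zeta|\le K$, for $s$ small.
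A point $x\in\overline{Y_{2s}}$ outside that ball has $|x-x_0|\ge Ks$ and lies
within $3s$ of $\gamma$. Thus $|\re(H(x)-b)|\ge(cK-C)s$ and
$|\im(H(x)-b)|\le Cs$, with $c,C$ independent of $K$. For $K$ large this gives
$\Xi(x)\ge2s^2$, and (d) follows.
\end{proof}

\subsection{A stable right inverse}

Given $s_0$ and $\kappa$, we put
\[
\mathcal N_\sigma:=(Y_{s_0+\sigma})^{\kappa\sigma},\qquad
\mathcal N'_\sigma:=(Y_{s_0+\sigma/2})^{\kappa\sigma}\subset\mathcal N_\sigma .
\]

\begin{proposition}\label{prop:inv}
For every small enough $s_0>0$ there are reachable maps $G_1,\dots,G_M$,
holomorphic near $\overline{\gamma^{4s_0}}$, and constants $\eta\in(0,s_0)$,
$\kappa\in(0,1)$, $C$, $C_l$ with the following property. Let $0<\sigma\le\eta$,
and let $F_j$ be real holomorphic maps on $\mathcal N_\sigma$ with
\begin{equation}\label{eq:close}
\|F_j-G_j\|_{C^3(\mathcal N_\sigma)}\le\eta .
\end{equation}
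Then for each $h\in\mathcal A_{s_0+\sigma}$ there are $c\in\R$, functions
$v_j\in C^\infty_m(\Gamma)$ supported in $\overline{\Gamma_0}$, and holomorphic
fields $W_j$ on $\mathcal N'_\sigma$, equal to $F_j^*\nabla\Psi_{v_j}$ at the real
points, such that
\begin{gather}
cx+\sum_{j=1}^MW_j(x)=h(x)\quad\text{for }x\in Y_{s_0+\sigma/2},\label{eq:solve}\\
|c|+\|v_j\|_{C^l}\le C_l\|h\|_{s_0+\sigma},\qquad
\sup_{\mathcal N'_\sigma}|W_j|\le C\sigma^{-m}\|h\|_{s_0+\sigma}.\label{eq:bounds}
\end{gather}
\end{proposition}

\begin{proof}
Put $s:=s_0+\sigma$ and $\delta:=s^2-\rho$. We allow complex-valued data until the
last step. Functions on $Y_s$ will be called \emph{tame} if they have a bound and
a modulus of continuity which are independent of $s$, of the perturbed maps and of
the normalized data.

\smallskip\noindent{\bf Step 1. Adapting the centres to the maps.}
Fix $p_0\in\partial Y_{s_0}$, and take $H$, $w$, $\Xi$ from
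Lemma~\ref{lem:vertex}. By (b) and \eqref{eq:shear}, the vectors
$d(H\circ S_B)(p_0)^{-1}w$, $B\in\mathcal S$, span $\C^N$. Select $N$ of the maps
$H\circ S_B$ for which they form a basis. All these maps equal $H$ on
$\overline{Y_{2s_0}}$.

Let $F$ be holomorphic near $\overline{Y_s}$ in $\C^N$. Assume that
$\sigma\le\eps$ and that, on $\overline{Y_s}$, the derivatives of $F$ of order at
most $3$ are within $2\eps$ of those of a selected map. By a quadratic change of
variables, choose holomorphic coordinates on $Y$ centred at $p_0$ in which $\rho$
is convex. Let $\B$ be a small coordinate ball. The number $\eps$ and the radius
of $\B$ will depend only on $p_0$.

For $p\in\B\cap\overline{Y_s}$, the system
\[
w(p)\cdot w(p)=\mu\,\delta(p),\qquad
2w(p)\cdot dF(p)=-\mu\,\partial\rho(p)\ \text{ on }T_pY
\]
has a unique solution close to $w$. Indeed, by (b) its Jacobian is invertible at
the reference point. The solution is smooth in $p$, with uniform $C^2$ bounds. Put
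\[
b(p):=F(p)-w(p),\qquad \Phi(p,x):=\mu^{-1}Q_{b(p)}(F(x)).
\]
By (c), the balls $\Sigma_{b(p)}$ stay in a compact subset of $U$. By
construction,
\begin{equation}\label{eq:jet}
\Phi(p,p)=\delta(p),\qquad \partial_x\Phi(p,p)=-\partial\rho(p)\ \text{ on }T_pY .
\end{equation}
Thus $\Xi_p:=2\re\Phi(p,\cdot)+\rho$ is critical at $p$, and it is $C^2$-close to
$\Xi$ on $\overline{Y_s}$. Fix a coordinate ball on which $\Xi$ is strictly
convex, and take $\B$ much smaller. The intersection of the fixed ball with
$\overline{Y_s}$ is convex, so Taylor's formula gives
$\Xi_p(x)-\Xi_p(p)\ge c|x-p|^2$ there. By (d), the same holds on the rest of
$\overline{Y_s}$ if $\eps$ and $\B$ are small. In other words,
\begin{equation}\label{eq:support}
2\re\Phi(p,x)\ge\delta(p)+\delta(x)+c|x-p|^2
\qquad(p\in\B\cap\overline{Y_s},\ x\in\overline{Y_s}).
\end{equation}
By \eqref{eq:Pi},
\[
(F^*\nabla P^{b(p)})(x)=\frac{\mathsf B(p,x)}{\Phi(p,x)^m},\qquad
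\mathsf B(p,x):=\mu^{-m}dF(x)^{-1}\Pi\bigl(F(x)-b(p)\bigr),
\]
and $\mathsf B$ is uniformly $C^1$. Put $\xi_F(p):=\mathsf B(p,p)$. By
\eqref{eq:Pi} and (b), this vector is close to a fixed nonzero multiple of the
corresponding basis vector. So, given one perturbation $F$ of each of the $N$
selected maps, the vectors $\xi_F(p)$ form a basis of $\C^N$, and the dual basis
is uniformly $C^1$ in $p$.

\smallskip\noindent{\bf Step 2. A local reproducing formula.}
Let $u\in C^1(Y_s)$ vanish outside $\frac12\B$, with $|u|+|\bar\partial u|\le1$.
We construct a potential $\Psi[u]$ such that
\begin{equation}\label{eq:tame}
F^*\nabla\Psi[u]-u\,\xi_F\quad\text{is tame on }Y_s .
\end{equation}
On the convex set $O:=\B\cap Y_s$ we have
\[
\Phi(p,x)=\delta(p)+q(p,x)\cdot(p-x),\qquad
q(p,x):=-\int_0^1(\partial_x\Phi)\bigl(p,p+\theta(x-p)\bigr)\,d\theta,
\]
and $q$ is uniformly $C^2$. For $x\in O$, use \eqref{eq:BA} with
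$\alpha={\bf q}/\delta$, where ${\bf q}:=\sum q_k\,dp_k$. Then
$\Theta=\Phi/\delta$ and
$\bar\partial\alpha=\delta^{-1}\bar\partial{\bf q}
+\delta^{-2}\bar\partial\rho\wedge{\bf q}$.
The last term has square zero, so $\delta^{k+1}(\bar\partial\alpha)^k$ is
uniformly bounded and Lipschitz in $(p,x)$. For fixed $x$ all kernels are
$O(\delta^{\beta-1})$ near $\partial Y_s$. A cut-off argument therefore extends
\eqref{eq:BA} to our $u$:
\[
u(x)=\int_O u(p)\,\frac{\delta(p)^{\beta-1}\mathsf A(p,x)}{\Phi(p,x)^m}\,dp
+\int_O\bar\partial u\wedge\mathcal K ,
\]
where $dp$ is Lebesgue measure and $\mathsf A$ is uniformly bounded and Lipschitz.
Define
\begin{equation}\label{eq:Psiu}
\Psi[u]:=\int_O u(p)\,\delta(p)^{\beta-1}\mathsf A(p,p)\,\Psi^{b(p)}\,dp .
\end{equation}
The correctors $C^{b(p)}$ contribute a uniformly $C^1$ term to
$F^*\nabla\Psi[u]$. Outside $\frac34\B$ the whole expression \eqref{eq:tame} is
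uniformly $C^1$, by \eqref{eq:support}. For $x\in O$, what is left of it is
\begin{equation}\label{eq:rest}
\int_O u\,\delta^{\beta-1}\,
\frac{\mathsf A(p,p)\mathsf B(p,x)-\mathsf A(p,x)\mathsf B(x,x)}{\Phi(p,x)^m}\,dp
-\xi_F(x)\int_O\bar\partial u\wedge\mathcal K .
\end{equation}
Write $t=p-x=(t_1,t')\in\C\times\C^{n-1}$ in unitary coordinates such that
$\partial\rho(x)$ is a multiple of $dt_1$. From \eqref{eq:jet} and
\eqref{eq:support},
\[
|\Phi(p,x)|\ge c\,\bigl(\delta(p)+|t_1|+|t|^2\bigr).
\]
The numerator in \eqref{eq:rest} is $O(|t|)$, so the first kernel is
$O(|t||\Phi|^{-n-1})$. The term $k=0$ of $\mathcal K$ is $O(|t|^{1-2n})$, and the
terms $k\ge1$ are $O(|\Phi|^{-k-1}|t|^{1-2n+2k})$. All of them are thus bounded by
a constant times
\[
|t|^{1-2n}+\frac{|t|^{3-2n}}{(|t_1|+|t|^2)^2}.
\]
This function is locally integrable in $\C^n$. Indeed, its second term is at most
$|t|^{-1}$ if $n=1$, and at most $|t_1|^{-7/4}|t'|^{5/2-2n}$ if $n\ge2$. Moreover
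the kernels are uniformly Lipschitz in $x$ wherever $|t|$ is bounded below.
Splitting the integrals into a small ball about $x$ and its complement, we see
that \eqref{eq:rest} is tame. This proves \eqref{eq:tame}.

\smallskip\noindent{\bf Step 3. Covering the boundary.}
Cover $\partial Y_{s_0}$ by finitely many balls $\frac12\B_i$ as above, with
constants $\eps_i$. By Proposition~\ref{prop:approx} and Lemma~\ref{lem:touch},
each of the $N$ maps selected for $\B_i$ is within $\eps_i$, in
$C^3(\gamma^{4s_0})$, of a reachable map. Here we use that the radius in
Proposition~\ref{prop:approx} does not depend on $s_0$. These reachable maps form
a first list $G_1,\dots,G_{M'}$, and we require $\eta\le\min\eps_i$.

Choose $\chi_i\in C_c^\infty(\frac12\B_i)$ with $\sum\chi_i=1$ near
$\partial Y_{s_0}$, and in particular on $\overline{Y_s}\setminus Y_{s_0}$ if
$\eta$ is small. Let $h$ be holomorphic on $Y_s$ with $|h|\le1$. Expand
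$\chi_ih=\sum u_j\xi_{F_j}$, the sum being over the $N$ indices attached to
$\B_i$. Since $\bar\partial h=0$, we have $|u_j|+|\bar\partial u_j|\le C$. By
Cauchy's inequalities, $(1-\sum\chi_i)h$ is tame. By Step~2, the holomorphic map
\[
\widetilde h:=h-\sum_{j\le M'}F_j^*\nabla\Psi[u_j]
\]
is tame on $Y_s$. Its bound and modulus remain valid if $\eta$ is decreased.

\smallskip\noindent{\bf Step 4. Reducing the remainder.}
By Ascoli's theorem and the approximation theorem recalled above, there are
finitely many holomorphic maps $h_k:Y\to\C^N$ such that each possible
$\widetilde h$ is within $1/8$ of some $h_k$ on $Y_{s_0}$. By equicontinuity it is
within $1/4$ of it on $Y_s$, if $\eta$ is small. Write $h_k=\lambda_kx+h_k'$, where
$\lambda_k\in\C$ and $h_k'$ has zero flux through $\gamma$.

Apply Lemma~\ref{lem:three}(c) and (b) to the real and imaginary parts of
$\mathcal Eh_k'$. We find that $h_k'$ is a uniform limit on $Y_{2s_0}$ of finite
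sums of fields $A^*\nabla P$ with $A\in\mathcal U$. Here $\mathcal U$ is a fixed
neighbourhood of $I$, so small that the paths $e^{t\log A}$, cut off far from
$\Omega$, are analytic motions inside $\Omega$ with uniform constants. By
Proposition~\ref{prop:approx} and Lemma~\ref{lem:three}(a), we may replace $A$ by
a reachable map and $P$ by a potential with sources in $B_*$. None of the complex
neighbourhoods involved depends on $s_0$ or $h_k$.

We obtain further reachable maps $G_{M'+1},\dots,G_M$, and potentials $\Psi_{jk}$
holomorphic near $G_j(\overline{\gamma^{4s_0}})$, such that
\[
\Bigl|h_k'-\sum_{j>M'}G_j^*\nabla\Psi_{jk}\Bigr|\le\tfrac18
\quad\text{on }Y_{2s_0}.
\]
For small $\eta$, replacing $G_j$ by $F_j$ changes these finitely many sums by at
most $1/8$ on $Y_s$. We also take $\eta$ so small that every $F_j$ maps the real
points of $\mathcal N_\sigma$ into $\Omega$.

\smallskip\noindent{\bf Step 5. Iteration.}
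For $|h|\le1$ we have solved \eqref{eq:solve} on all of $Y_s$, up to a holomorphic
error bounded by $1/2$. This approximate solution satisfies \eqref{eq:bounds}, with
$1$ in place of $\|h\|_{s_0+\sigma}$. Only the bound on $W_j$ for $j\le M'$ needs
a comment. If $x\in Y_{s_0+\sigma/2}$, then $\delta(x)\ge s_0\sigma$. Hence
\eqref{eq:support} gives $\re\Phi(p,z)\ge s_0\sigma/4$ for all $z\in\C^N$ with
$|z-x|<\kappa\sigma$, provided that $\kappa$ is small. So \eqref{eq:Psiu} yields a
holomorphic field on $\mathcal N'_\sigma$ bounded by $C\sigma^{-m}$.

Apply the construction to the error, repeat, and sum the geometric series. Finally
replace $c$ and $v_j$ by their real parts, and $W_j(z)$ by
$\frac12(W_j(z)+\overline{W_j(\bar z)})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lin}}
Apply Proposition~\ref{prop:inv} with $2s_0<r$, $\sigma=\eta$ and $F_j=G_j$. The
fields $G_j^*\nabla\Psi_{v_j}$ are divergence free near $\overline\omega$. Taking
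the flux of \eqref{eq:solve} through $\gamma$, we get $cN|\omega|=0$, which proves
\eqref{eq:lin}. Identity \eqref{eq:normal} is its normal component, because a
volume-preserving map preserves flux forms. \qed

%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to exact controllability}\label{sec:exact}

We begin with targets close to the inclusion.

\begin{proposition}\label{prop:local}
For each $r\in(0,r_0]$ there is $\eps>0$ such that, if $g\in\mathcal A_r$,
$\|g-\id\|_r\le\eps$, and $g(\gamma)$ encloses the volume $|\omega|$, then $g$ is
the restriction to $\gamma$ of a reachable map.
\end{proposition}

\begin{proof}
Use Proposition~\ref{prop:inv} with $2s_0<r$. Adding one map to the list, we may
assume that $G_M=\id$. We also set $G_0:=\id$. Fix a small
$\sigma_0\le\min(\eta,1)$ and put $\sigma_\nu:=2^{-\nu}\sigma_0$.

\smallskip\noindent{\bf Step 1. The Newton scheme.}
We construct real holomorphic maps $F_0^\nu,\dots,F_M^\nu$ on
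$\mathcal N_{\sigma_\nu}$ satisfying \eqref{eq:close}, starting from
$F_j^0:=G_j$. Let $\eps_\nu:=\|g-F_M^\nu\|_{s_0+\sigma_\nu}$. Apply
Proposition~\ref{prop:inv} to
\[
h:=(dF_M^\nu)^{-1}(g-F_M^\nu),
\]
and call the result $c^\nu$, $v_j^\nu$, $W_j$. With $W_0(x):=c^\nu x$, put
\[
E_j:=e^{W_j}\circ\dots\circ e^{W_0},\qquad F_j^{\nu+1}:=F_j^\nu\circ E_j .
\]
Suppose that $\eps_\nu\sigma_\nu^{-m-1}$ is small. By \eqref{eq:bounds} and
Cauchy's inequalities, the trajectories defining $E_j$ which start in
$(Y_{s_0+\sigma_{\nu+1}})^{3\kappa\sigma_\nu/4}$ have length less than
$\kappa\sigma_\nu/8$, and on that set
\[
|E_j-\id|\le C\eps_\nu\sigma_\nu^{-m},\qquad
\Bigl|E_M-\id-\sum_{j=0}^MW_j\Bigr|\le C\eps_\nu^2\sigma_\nu^{-2m-1}.
\]
Using Cauchy's inequalities again, then Taylor's formula and \eqref{eq:solve}, we
obtain
\[
\|F_j^{\nu+1}-F_j^\nu\|_{C^3(\mathcal N_{\sigma_{\nu+1}})}
\le C\eps_\nu\sigma_\nu^{-m-3},\qquad
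\eps_{\nu+1}\le C\eps_\nu^2\sigma_\nu^{-2m-1}.
\]
For a large constant $C'$, the numbers
$\theta_\nu:=C'\eps_\nu\sigma_\nu^{-2m-3}$ satisfy
$\theta_{\nu+1}\le\theta_\nu^2$. If $\eps$ is small, both \eqref{eq:close} and the
smallness assumption therefore hold at every step. Moreover
\begin{equation}\label{eq:fast}
\eps_\nu+|c^\nu|+\|v_j^\nu\|_{C^l}\le C_l'\,\theta_0^{2^\nu},
\qquad \theta_0=O(\eps).
\end{equation}

\smallskip\noindent{\bf Step 2. The control.}
Put $\lambda_\nu:=\exp(c^0+\dots+c^{\nu-1})$ and
\[
\psi_j^\nu:=\exp\bigl(\nabla\Psi_{v_j^{\nu-1}}\bigr)\circ\dots\circ
\exp\bigl(\nabla\Psi_{v_j^0}\bigr).
\]
The controls defining the $G_j$ keep a fixed compact neighbourhood of
$\overline\omega$ inside $\Omega$. By \eqref{eq:fast}, for small $\eps$ the maps
\begin{equation}\label{eq:chain}
x\longmapsto(\psi_j^\nu\circ G_j\circ G_{j-1}^{-1})\circ\dots\circ
(\psi_1^\nu\circ G_1\circ G_0^{-1})(\lambda_\nu x)
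\end{equation}
are defined on a fixed smaller neighbourhood, and all the trajectories involved
stay in a compact subset of $\Omega$. We take $\sigma_0$ so small that this
neighbourhood contains the real points of $\mathcal N_{\sigma_0}$.

The map \eqref{eq:chain} equals $F_j^\nu$ at the real points of
$\mathcal N_{\sigma_\nu}$. Indeed $F_0^\nu=\lambda_\nu\id$. For $j\ge1$, the
identity $W_j=(F_j^\nu)^*\nabla\Psi_{v_j^\nu}$ and induction on $\nu$ give
\[
F_j^{\nu+1}=\exp\bigl(\nabla\Psi_{v_j^\nu}\bigr)\circ F_j^\nu\circ E_{j-1}
=\psi_j^{\nu+1}\circ G_j\circ G_{j-1}^{-1}\circ F_{j-1}^{\nu+1}.
\]
Let $\vartheta\in C_c^\infty(0,1)$ have integral $1$. By \eqref{eq:fast},
\[
v_j(t):=\sum_{\nu\ge0}2^{\nu+1}\vartheta\bigl(2^{\nu+1}(1-t)-1\bigr)\,v_j^\nu,
\qquad 0\le t\le2,
\]
is smooth, and is thus a control. Its flow map is
$\psi_j:=\lim_\nu\psi_j^\nu$. Concatenating these controls with those of the $G_j$
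and their reversals, we see that
\[
G:=(\psi_M\circ G_M\circ G_{M-1}^{-1})\circ\dots\circ(\psi_1\circ G_1)
\]
is reachable. Since $\eps_\nu\to0$, we have $G(\lambda x)=g(x)$ on $\gamma$, where
$\lambda:=\lim\lambda_\nu$. Hence $g(\gamma)$ encloses $G(\lambda\omega)$, whose
volume is $\lambda^N|\omega|$. This forces $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The conditions are necessary. The flow provides the isotopy and preserves volume.
It is analytic because $\nabla\Psi_{v(t)}$ extends holomorphically, uniformly in
$t$, near each compact subset of $\Omega$.

Conversely, let $g$ satisfy (i)--(iii). Take the motion $\phi_t$ of
Lemma~\ref{lem:iso}. By Proposition~\ref{prop:approx} there are reachable maps
$G^{(k)}$ converging to $\phi_1$ on a fixed complex neighbourhood of $\gamma$. The
domain $\omega':=\phi_1(\omega)$, with boundary $\gamma':=g(\gamma)$, satisfies
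\eqref{A}. The maps $G^{(k)}\circ g^{-1}$ converge to the identity on a fixed tube
in the complexification of $\gamma'$, and the images of $\gamma'$ enclose the
volume $|\omega'|$.

For large $k$, Proposition~\ref{prop:local}, applied to $\omega'$, gives a control
which sends $g(x)$ to $G^{(k)}(x)$ for every $x\in\gamma$. It carries
$\overline{\omega'}$ onto $G^{(k)}(\overline\omega)$ within $\Omega$. Follow the
control of $G^{(k)}$ by the reversal of this one, and rescale time to $[0,T]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the smooth Schoenflies theorem in dimensions $2$ and $3$, both hypersurfaces
bound smooth closed balls in $\Omega$. By the disc theorem, some isotopy in
$\Omega$ carries $\gamma$ onto $\gamma'$. Approximate its final map in $C^1$ by a
polynomial, and compose with the nearest-point projection onto $\gamma'$. The
result is an analytic diffeomorphism $g:\gamma\to\gamma'$ satisfying (i)--(iii).
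\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks on the scope of the results}\label{sec:rem}

The class of targets in Theorem~\ref{th:lin} cannot be enlarged, since the
left-hand side of \eqref{eq:lin} is always analytic and has zero flux. One
position does not suffice, because the normal derivative of a harmonic function on
$\gamma_1$ determines its gradient there. The positions must also depend on $r$.
Indeed, once they are fixed, all the sums in \eqref{eq:lin} extend to one and the
same tube.

The linear bound in \eqref{eq:lin} is consistent with the instability described in
\cite{HK}, which concerns a surface held at a fixed distance from $\Gamma$. We
have not estimated how $M$, the constants $C_l$ and the controls producing the
$G_j$ depend on $r$.

Finally, the theorems prescribe the particles of $\gamma$, and not those inside
$\omega$. They assume that $\gamma$ is analytic and that the fluid starts from
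rest. We make no claim of exactness for surfaces which are merely smooth, or for
the rotational initial data allowed in the approximate results of \cite{GH1,GH2}.

\end{document}
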